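\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Tout}{T_{\mathrm{out}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Main}{\texttt{Forecast}}
\newcommand{\Cover}{\texttt{Cover}}
\newcommand{\Base}{\texttt{Base}}
\newcommand{\Refine}{\texttt{Refine}}

\title{The Exact Asymptotic Number of Centers for Sequential Random-Order No-Substitution Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In random-order no-substitution clustering, the points of a metric space arrive one at a time, and each is irrevocably accepted or rejected as a center on arrival. Hess, Moshkovitz and Sabato obtained a constant approximation for $k$-median, with probability $1-\delta$, using $O(k\log^2(k/\delta))$ centers. We give a polynomial-time algorithm with approximation factor $1+o(1)$ that selects
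\[
(1+o(1))\,\frac{k\ln(k/\delta)}{\ln\ln k}
\]
centers, where $k\to\infty$ and $\ln(1/\delta)$ is at most a small power of $k$. We also prove that $(1-\delta-o(1))\,k\ln(k/\delta)/\ln\ln k$ centers are necessary for any finite approximation factor, even on the real line. Thus $O(k)$ centers do not suffice, and the leading constant of the algorithm is optimal whenever $\delta\to0$. Both results hold for $k$-means and for every fixed power $p\ge1$ of the distance. They rest on a connection with predicting the number of unseen species.
\end{abstract}

\section{Introduction}
Clustering is often used to choose representatives of a population. When members of the population appear one after another, and choosing one means acting on it at once, a choice can be neither postponed nor withdrawn. The \emph{no-substitution} setting of \citet{HS20} models this situation. The aim is to select few centers whose risk on the whole stream is close to that of the best $k$ centers.

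For a stream of known length in random order, \citet{HMS21} showed that no assumption on the data is needed. With probability $1-\delta$, their algorithm obtains a constant approximation with $O(k\log^2(k/\delta))$ centers. This is the best published bound that we know of, and we know of no published lower bound in this model that is superlinear in $k$. In this work we determine the required number of centers, including its leading constant.

\paragraph{Main result.}
Our algorithm, \Main, selects $(1+o(1))\,k\ln(k/\delta)/\ln\ln k$ centers and has approximation factor $1+o(1)$ (Theorem~\ref{thm:main}). No algorithm with a finite approximation factor can use less than a $1-\delta-o(1)$ fraction of this number (Theorem~\ref{thm:lower}). For fixed $\delta$ the answer is therefore $\Theta(k\log k/\log\log k)$, and for $\delta\to0$ the two bounds are asymptotically equal.

The formula has a short explanation. An isolated point must be selected on arrival, unless there is evidence of about $k$ other clusters that matter more. These clusters need not have been observed yet. The number of clusters in a prefix can be predicted from a prefix about $\ln k$ times shorter, and not from a much shorter one. Selection must begin after about a $\delta/k$ fraction of the stream. The stream therefore splits into about $\ln(k/\delta)/\ln\ln k$ windows, and each window costs $k$ centers.

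\paragraph{Limitations.}
The results are asymptotic in $k$, and our parameters require $k$ to be very large. For $k$-median we assume $\ln(k/\delta)\le k^{1/100}$, which includes constant and inverse-polynomial $\delta$. We claim no improvement outside this range. For fixed $\delta$, a factor $1-\delta$ separates the two bounds. The algorithm stores the points that it observes.

\paragraph{Paper structure.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} fixes notation. Section~\ref{sec:alg} states the theorems and describes the algorithm. Section~\ref{sec:analysis} presents the main steps of the analysis, and Section~\ref{sec:disc} lists open questions. The appendices complete the proofs.

\section{Related Work}\label{sec:related}
In adversarial order, a finite approximation factor can require $\Omega(n)$ centers on a stream of length $n$ \citep{Mo21}. The known guarantees therefore depend on the aspect ratio \citep{LSS16,BR20} or on other properties of the data \citep{BM21}.

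Table~\ref{tab} compares the results for random order with known $n$. If $n$ is unknown, then $\Omega(k\log(n/k))$ centers are necessary \citep{Mo21}. Consistent clustering \citep{FLNS21} allows centers to be replaced, and its bounds on the number of changes grow with $n$. Random-order facility location \citep{Me01,HJ26} has irrevocable centers, but the price of a center is part of the input. Here, finding the right price is the main difficulty.

\begin{table}[t]
\centering
\caption{Random order, known stream length and fixed failure probability $\delta$.}\label{tab}
\small
\begin{tabular}{llll}
\toprule
Reference & assumptions & approximation & number of centers\\
\midrule
\citet{HS20} & bounded diameter & constant $+$ additive & $k$\\
\citet{Mo21} & none & exponential in $k$ & $O(k^5)$\\
\citet{HMS21} & none & constant & $O(k\log^2k)$\\
Theorem~\ref{thm:main} & none & $1+o(1)$ & $(1+o(1))\frac{k\ln k}{\ln\ln k}$\\[2pt]
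Theorem~\ref{thm:lower} & even on $\mathbb R$ & any finite factor & $\ge(1-\delta-o(1))\frac{k\ln k}{\ln\ln k}$\\
\bottomrule
\end{tabular}
\end{table}

We use several known ideas. From \citet{HMS21} we take the multiscale design, the omission of a $\delta/(2k)$ prefix, and the use of extra offline centers to absorb outliers. Selecting a later point near an offline center goes back to \citet{HS20} and \citet{Mo21}. Thresholding marginal gains is standard in streaming submodular maximization \citep{BMKK14}.

Predicting unseen species was studied by \citet{GT56}, and the logarithmic prediction horizon is due to \citet{OSW16} and \citet{VV16}. Polynomial estimators, and lower bounds by Poissonization and moment matching, come from the same literature \citep{RRSS09,WY18,WY19}. Our problem needs two additions. The first is a predictor for a metric space, which has no given partition into species. The second is one hard distribution that defeats prediction at all time scales at once.

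\section{Setting and Notation}\label{sec:setting}
Let $(X,\rho)$ be a metric space of size $n>k$. Fix $p\ge1$ and write $d:=\rho^p$. The cases $p=1$ and $p=2$ are $k$-median and $k$-means. The \emph{risk} of $T$ on $S$ is $R(S,T):=\sum_{x\in S}d(x,T)$, where the distance to the empty set is infinite. Let $\OPT\subseteq X$ be an optimal set of $k$ centers, and let $V:=R(X,\OPT)>0$. Assigning every point to a nearest center of $\OPT$ gives the \emph{optimal clusters}.

The algorithm knows $k,n$ and $\delta\in(0,1)$. It sees $X$ in uniformly random order and can compute distances between observed points. It may select a point only on arrival, and the final set of selected points is $\Tout$. It may call an offline algorithm $\cA(S,k')$ that returns at most $k'$ points of $S$, whose risk on $S$ is within a constant factor $\beta$ of the best such set. Local search does this in polynomial time \citep{GT08}.

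Throughout, $k$ is sufficiently large in terms of $p$ and $\beta$, and
\begin{equation}\label{eq:range}
\Lambda:=\ln(k/\delta)\le k^{1/(100p)}.
\end{equation}
Asymptotic notation refers to $k\to\infty$. It may depend on $p$ and $\beta$, and is uniform in $\delta,n$ and $X$. Note that $\Lambda\ge\ln k$.

Let $\lambda:=\lceil\Lambda\ln\Lambda\rceil$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $e^{-\Omega(\lambda)}$. This property survives a union bound over $e^{O(\Lambda)}$ events. We often use the Chernoff bound in the following form. If $\mu=\Omega(\lambda)$, then a sum of independent $[0,1]$ variables is w.o.p.\ at most $2\mu$ when its mean is at most $\mu$, and w.o.p.\ more than $\mu/2$ when its mean is at least $\mu$.

The algorithm draws $n$ independent uniform numbers in $[0,1)$ and gives the $i$th smallest to the $i$th arrival. The resulting \emph{times} $u(x)$, $x\in X$, are independent and uniform. Write $X[a,b):=\{x: a\le u(x)<b\}$.

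For $P\subseteq X$ and $r\ge0$, the \emph{net} $N_r(P)$ is built by scanning $P$ in order of arrival and keeping each point that is farther than $r$ from all points kept so far.

\section{The algorithm}\label{sec:alg}
The first theorem gives the guarantee of \Main, and the second shows that its number of centers is optimal.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:range}. The algorithm \Main\ runs in polynomial time if $\cA$ does. For every metric space $(X,\rho)$, with probability at least $1-\delta$,
\begin{enumerate}
\item $\displaystyle |\Tout|\le\Big(1+O\Big(\frac{\ln\ln\ln k}{\ln\ln k}\Big)\Big)\frac{k\ln(k/\delta)}{\ln\ln k}$, and
\item $R(X,\Tout)\le\big(1+O(\Lambda^{-1/(10p)})\big)\,R(X,\OPT)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range}. Let $n$ be sufficiently large in terms of $k$ and $\delta$, and let $1\le\alpha<\infty$ be arbitrary. Suppose that a randomized no-substitution algorithm satisfies $|\Tout|\le K$ and $R(X,\Tout)\le\alpha R(X,\OPT)$ with probability at least $1-\delta$, for every $X\subset\mathbb R$ of size $n$. Then
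\[
K\ge(1-\delta-o(1))\,\frac{k\ln(k/\delta)}{\ln\ln k},
\]
where the $o(1)$ term does not depend on $\alpha$.
\end{theorem}

\subsection{Algorithm structure overview}
Set
\[
L:=\Big\lfloor\frac{\ln k}{10}\Big\rfloor,\quad g:=\Big\lfloor\frac{L}{32\ln L}\Big\rfloor,\quad \eta:=L^{-1/2},\quad h:=\lceil\ln\ln k\rceil,\quad G:=\Lambda^{6p}g^h,\quad \epsilon:=\Lambda^{-1/(10p)}.
\]
By \eqref{eq:range} and $\Lambda\ge\ln k$,
\begin{equation}\label{eq:G}
G^{11}\le k^{0.7},\qquad \ln G=O(\ln^2\Lambda),\qquad g\le\Lambda/2,\qquad \lambda\le G.
\end{equation}
The interval $[\delta/(2k),1)$ is split into consecutive \emph{windows} $[t,s)$. As long as $gt\le G^{-10}$, we take $s:=gt$ and call the window \emph{early}. Afterwards we take $s:=\min\{2t,1\}$ and call the window \emph{late}. Every window has $1/t=e^{O(\Lambda)}$, and every late window has $t\ge G^{-11}$.

Three procedures serve the windows. \Cover\ places a center within a distance $\tau$ of every point of the window, and accounts for the leading term in the number of centers. \Base\ obtains a constant approximation on large optimal clusters. \Refine\ brings the approximation factor down to $1+o(1)$.

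\subsection{The internal procedures}
Fix a window $[t,s)$, and let $P_i:=X[(i-1)t/4,\,it/4)$ for $i=1,2,3$.

\paragraph{The predictor.}
This is used only in early windows. Let $A:=8gL$, $\sigma:=t/(4L)$ and $\sigma_i:=1-(1-\sigma)^i$. Then $A\sigma=2s$, and $\sigma\le\sigma_i\le t/4$ for $1\le i\le L$. Lemma~\ref{lem:poly} constructs a polynomial $\pi(z)=\sum_{i=1}^L\pi_iz^i$ that approximates $\sum_{a=1}^Az^a$.

For a point arriving after time $t/2$, let $u'(x):=(u(x)-t/2)/(1-t/2)$. For a graph $H$ on such points, let $Z_i(H)$ be the number of isolated vertices in the subgraph induced by $\{x:u'(x)<\sigma_i\}$. Define
\[
\widehat F(H):=\sum_{i=1}^L\pi_i\,\frac{\sigma(1-\sigma_i)}{\sigma_i}\,Z_i(H).
\]
This quantity involves only vertices in $P_3$.

\paragraph{Procedure \Cover.}
Let $r_0(M)$ be the least $r\ge0$ such that $|N_r(P_1)|\le M$ and at most $M$ points of $P_2$ are farther than $r$ from $P_1$. At time $3t/4$, the procedure fixes a set $P$ and radii $\hat r,\tau$.
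\begin{itemize}
\item In a late window, $P:=P_1$, $\hat r:=r_0(\lceil k\Lambda^{0.9}\rceil)$ and $\tau:=4\hat r$.
\item In an early window, $P:=P_1\cup P_2$. Let $H_r$ be the graph on $\{x\in X:\rho(x,P)>r\}$ that joins points at distance at most $r$. Let $\hat r$ be the least $r\ge r_0(6k)$ with
\begin{equation}\label{eq:test}
|N_r(P)|+\widehat F(H_r)\le(1+4\eta)k,
\end{equation}
and let $\tau:=3\Lambda^3\hat r$.
\end{itemize}
Only $0$ and the distances between observed points need to be tried as radii. If a required radius does not exist, the procedure selects nothing and sets $\tau:=0$. Otherwise it treats each point $x$ of the window as follows.
\begin{enumerate}
\item If $\rho(x,P)\le\hat r$, assign $x$ to a nearest point of $N_{\hat r}(P)$. Select $x$ if it is the first point assigned there.
\item If $\rho(x,P)>\hat r$ and the window is late, select $x$.
\item If $\rho(x,P)>\hat r$ and the window is early, select $x$ unless one of its neighbors in $H_{\hat r}$ arrived earlier in this window.
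\end{enumerate}

\paragraph{Procedure \Base.}
Compute $T':=\cA(P_1,2k)$. For each $v\in T'$, let $r_v$ be the $\lambda$th smallest distance from $v$ to a point of $P_2$, or $\infty$ if $|P_2|<\lambda$. Select the first point of $P_3$ within distance $r_v$ of $v$, if there is one. The set $T$ of selected points has size at most $2k$.

\paragraph{Procedure \Refine.}
The inputs are an integer $m$, a set $T$ and a cap $\kappa\ge0$, all determined by time $3t/4$. Let $q:=t/4$. Form a sample $B$ by taking each point of $X[0,3t/4)$ independently with probability $q$, and adding all of $X[3t/4,\,3t/4+q(1-3t/4))$. This sample is complete by time $t$. Given the stream up to time $3t/4$, it contains each point of $X$ independently with probability $q$. Define
\[
b(y):=\min\{d(y,T),\kappa\},\qquad \Psi(S):=\sum_{y\in B}\min\{b(y),d(y,S)\}.
\]
Start with $S:=\emptyset$. A point $x$ of the window is selected, and added to $S$, if
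\[
\Psi(S)-\Psi(S\cup\{x\})>\Psi(\emptyset)/m.
\]
Since $\Psi\ge0$, at most $m$ points are selected.

\subsection{The clustering algorithm: \Main}
\Main\ runs the following calls in parallel on the same stream. It selects a point whenever one of them does.
\begin{enumerate}
\item Call \Cover\ for every window.
\item Call \Base\ for the early windows numbered $1,h+1,2h+1,\dots$, and for every late window.
\item Call \Refine\ for every window. Use $\kappa:=(\tau/\epsilon)^p$, with $\tau$ from the same window. Use the set $T$ of the latest window, up to and including this one, for which \Base\ is called. Use $m:=\lceil k/G^5\rceil$ in early windows and $m:=\lceil k\sqrt\Lambda\rceil$ in late windows.
\end{enumerate}
Calling \Base\ for every early window would change the leading constant. Its output can be reused, and \Refine\ can have a small budget, because an early window contains few optimal centers. Late windows need larger budgets, but there are only $O(\ln^2\Lambda)$ of them.

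\section{Analysis}\label{sec:analysis}
Theorem~\ref{thm:main} follows from one guarantee for each procedure. The deduction is in Appendix~\ref{ap:main}, and the three lemmas are proved in Appendices~\ref{ap:cover}--\ref{ap:refine}.

\begin{lemma}\label{lem:cover}
W.o.p., every point of the window $[t,s)$ is within distance $\tau$ of a point selected by \Cover, and the following hold.
\begin{enumerate}
\item In an early window, \Cover\ selects at most $(1+5\eta)k$ points, and $\tau^p\le\Lambda^{5p}\,tV/k$.
\item In a late window, \Cover\ selects $O(k\Lambda^{0.9})$ points, and $\tau^p\le8^p\,tV/(k\Lambda^{0.9})$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:base}
Let $T$ be the output of \Base\ for a window starting at $t$. W.o.p., for all $\kappa\ge0$,
\[
\sum_{y\in X}\min\{d(y,T),\kappa\}=O(V+\kappa k\lambda/t).
\]
\end{lemma}

For \Refine, write $(z)_+:=\max\{z,0\}$ and define
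\[
\Phi:=\sum_{y\in X}b(y),\qquad f_{S,S^*}(y):=\big(\min\{b(y),d(y,S)\}-d(y,S^*)\big)_+ .
\]

\begin{lemma}\label{lem:refine}
Let $m\ge k/G^5$ and $0<\Gamma\le k\Lambda$. Condition on the stream up to time $3t/4$, and suppose that $\kappa\le tV/\Gamma$. W.o.p., the output $S$ of \Refine\ satisfies, for every set $S^*$ of at most $m$ points of the window,
\[
\sum_{y\in X}f_{S,S^*}(y)=O\Big(\Big(\frac{|S^*|}{m}+G^{-5}\Big)\Phi+\frac{m\ln(G/t)}{\Gamma}\,V\Big).
\]
\end{lemma}

\subsection{Predicting the number of selections}
We now prove the main tool behind Lemma~\ref{lem:cover}. It uses the approximation of monomials of \citet{NR76}, with the random-walk proof given by \citet{SV14}.

\begin{lemma}\label{lem:poly}
There is an explicit polynomial $\pi(z)=\sum_{i=1}^L\pi_iz^i$ with $\sum_i|\pi_i|\le A3^L$ and $|\pi(z)-\sum_{a=1}^Az^a|\le2A/L^2$ for all $z\in[0,1]$.
\end{lemma}
\begin{proof}
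Let $\mathsf T_j$ be the $j$th Chebyshev polynomial, and let $\xi_a$ be a sum of $a$ independent uniform signs. The identity $2z\mathsf T_j=\mathsf T_{j+1}+\mathsf T_{|j-1|}$ gives $z^a=\E\,\mathsf T_{|\xi_a|}(z)$. It also shows that the absolute values of the coefficients of $\mathsf T_j$ sum to at most $3^j$. Put
\[
\pi(z):=z\sum_{a=0}^{A-1}\E\big[\mathsf T_{|\xi_a|}(z)\,\mathbf 1\{|\xi_a|<L\}\big].
\]
Since $|\mathsf T_j|\le1$ on $[0,1]$, each summand has error at most $\Pr[|\xi_a|\ge L]\le2e^{-L^2/(2A)}=2e^{-L/(16g)}\le2/L^2$.
\end{proof}

Fix an early window. For a graph $H$, let $|H|$ be its number of vertices and $w(x)$ the size of the closed neighborhood of $x$. A \emph{leader} is a vertex that arrives in the window and has no neighbor that arrives earlier in the window. Let $W(H)$ be the number of leaders. Define
\[
F(H):=\sum_x\psi(w(x)),\qquad\psi(w):=\sigma\sum_{a=1}^A(1-\sigma)^{aw}.
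\]
Since $A\sigma=2s$ and $(1-\sigma)^{-w}\ge1+\sigma w$, summing the geometric series gives
\begin{equation}\label{eq:psi}
\psi(w)\le\min\{2s,\,1/w\}.
\end{equation}

\begin{lemma}\label{lem:predict}
Let $H$ be a fixed graph with $|H|\le49k/t$ and $w(x)\le\Lambda^2/t$ for all $x$. Give its vertices independent uniform times in $[t/2,1)$. Then w.o.p.,
\begin{enumerate}
\item $|\widehat F(H)-F(H)|=O(k/L)$ and $W(H)\le F(H)+O(k/L)$;
\item every vertex in the window is joined to a leader by a path of at most $3\Lambda^3$ edges.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Expectations.} The labels $u'(x)$ are independent and uniform in $[0,1)$. Hence $\E Z_i=\sigma_i\sum_x(1-\sigma_i)^{w(x)-1}$, and so $\E\widehat F=\sigma\sum_x\pi((1-\sigma)^{w(x)})$. By Lemma~\ref{lem:poly},
\[
|\E\widehat F-F|\le2A\sigma|H|/L^2=O(gk/L^2)=O(k/L).
\]
The window corresponds to an interval of labels of length at most $s$, and $s\le1-e^{-2s}\le\sigma_A$. The interval $[\sigma_a,\sigma_{a+1})$ has length $\sigma(1-\sigma)^a$. Therefore
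\[
\E W\le\sum_x\int_0^{\sigma_A}(1-v)^{w(x)-1}\,dv\le\sum_x\sigma\sum_{a=0}^{A-1}(1-\sigma)^{aw(x)}\le F+\sigma|H|=F+O(k/L).
\]

\emph{Concentration.} We combine McDiarmid's inequality with a Lipschitz extension, as in \citet{Co15}. Let $Z$ be one of $Z_1,\dots,Z_L,W$. Call $x$ \emph{active} if $u'(x)<s$. Then $Z$ is a sum of indicators, one for each active vertex. Each indicator is determined by the active vertices of the closed neighborhood and their labels.

Partition the vertices into $O(gk)$ blocks of size at most $2/s$. Call a labeling \emph{good} if every block and every closed neighborhood has at most $\Lambda^3$ active vertices. The corresponding means are at most $g\Lambda^2\le\Lambda^3/2$, so the labeling is good w.o.p.

Suppose that two good labelings differ in $j$ blocks. At most $2j\Lambda^3$ vertices of these blocks are active in either labeling. Any other vertex whose indicator changes is an active neighbor of one of them. Thus $Z$ changes by at most $4j\Lambda^6$. Let $\mathrm{dist}$ count the blocks in which two labelings differ, and put
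\[
\widetilde Z(\omega):=\min\Big\{|H|,\ \min_{\omega'\text{ good}}\big(Z(\omega')+4\Lambda^6\,\mathrm{dist}(\omega,\omega')\big)\Big\}.
\]
This function equals $Z$ on good labelings, so $|\E\widetilde Z-\E Z|\le|H|e^{-\Omega(\lambda)}\le1$. Changing one block changes it by at most $4\Lambda^6$. McDiarmid's inequality and \eqref{eq:range} give
\[
\Pr\big[|\widetilde Z-\E\widetilde Z|>k^{2/3}\big]\le2\exp\big(-\Omega(k^{1/3}/\Lambda^{13})\big)=e^{-\Omega(\lambda)}.
\]
Hence w.o.p.\ all of $Z_1,\dots,Z_L,W$ are within $2k^{2/3}$ of their means. Since $3^L\le k^{0.11}$, we then have $|\widehat F-\E\widehat F|\le2A3^Lk^{2/3}=O(k/L)$. This proves part 1.

\emph{Paths.} We count monotone paths, as in \citet{NO08}. Let $\ell:=\lceil3\Lambda^3\rceil$. The expected number of paths with $\ell$ edges, whose vertices all lie in the window and have decreasing times, is at most
\[
|H|\,(\Lambda^2/t)^\ell\frac{s^{\ell+1}}{(\ell+1)!}\le|H|\Big(\frac{eg\Lambda^2}{\ell}\Big)^\ell\le|H|\,2^{-\ell}.
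\]
So w.o.p.\ there is no such path. Repeatedly moving to an earlier neighbor in the window then reaches a leader within $\ell-1$ steps.
\end{proof}

The bound $\psi(w)\le1/w$ is the source of the leading constant. It shows that any clique, and hence the central part of any optimal cluster, contributes at most $1$ to $F$.

\subsection{Theorem~\ref{thm:lower}: proof overview}
The hard input has $J\approx\Lambda/\ln\ln k$ levels, at rapidly increasing distance scales. Each level has about $k$ tight groups of points. The groups shrink by a factor $(\ln k)^{1+o(1)}$ from each level to the next, so the levels become visible at successive times $t_1<\dots<t_J$.

We add $o(k)$ auxiliary groups to each level. Their sizes are chosen so that, for every $j$, the stream up to time $t_j$ looks like one from another input, in which all levels above $j$ together have only $o(k)$ groups. In that input, level $j$ must be served. It also contains a few singletons, which cannot be told apart from first points of larger groups. The algorithm must therefore select nearly all these first points. In the original input it consequently pays about $k$ at every level. Appendix~\ref{ap:lower} gives the proof.

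\section{Discussion}\label{sec:disc}
For vanishing $\delta$ in the range \eqref{eq:range}, the number of centers needed in random order is $(1+o(1))\,k\ln(k/\delta)/\ln\ln k$. To first order, it does not depend on the exponent $p$, on whether the space is the line or a general metric, or on whether the required approximation factor is $1+O(\Lambda^{-1/(10p)})$ or merely finite.

Two questions are left open here. For fixed $\delta$, our bounds place the leading constant in $[1-\delta,1]$ without identifying it. When $\ln(1/\delta)$ approaches $k$, prediction becomes less reliable, and we have not determined the asymptotics in that range.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}
There are $J\le\Lambda/\ln g$ early windows and $O(\ln G)$ late windows, and each call takes polynomial time. With probability at least $1-\delta/2$, no optimal center arrives before time $\delta/(2k)$. By \eqref{eq:G}, w.o.p.\ at most $2k/G^{10}$ optimal centers arrive in early windows. The conclusions of Lemmas~\ref{lem:cover}--\ref{lem:refine}, with the values of $\Gamma$ chosen below, hold w.o.p.\ for all windows. Since $e^{-\Omega(\lambda)}\le\delta/2$, all these events hold together with probability at least $1-\delta$. Assume that they do.

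\paragraph{Number of centers.} Adding up the three procedures gives
\[
|\Tout|\le J\big((1+5\eta)k+\lceil k/G^5\rceil\big)+2k(J/h+1)+O(k\Lambda^{0.9}\ln^2\Lambda)\le\big(1+O(1/h)\big)\frac{k\Lambda}{\ln g}.
\]
Since $\ln g=\ln\ln k-\ln\ln\ln k-O(1)$, part 1 follows.

\paragraph{Risk.} Fix a window, and let $S^*$ be the set of optimal centers that arrive in it. Let $y$ belong to the cluster of some $c\in S^*$. By Lemma~\ref{lem:cover}, $\rho(y,\Tout)\le\rho(y,c)+\tau$. If $\rho(y,\Tout)>\tau/\epsilon$, this gives $d(y,\Tout)\le(1-\epsilon)^{-p}d(y,c)$. Otherwise $d(y,\Tout)\le\kappa$, and since $T\cup S\subseteq\Tout$,
\[
d(y,\Tout)\le\min\{b(y),d(y,S)\}\le d(y,c)+f_{S,S^*}(y).
\]
Hence $R(X,\Tout)$ is at most $(1-\epsilon)^{-p}V$ plus the sum, over the windows, of the losses $\sum_yf_{S,S^*}(y)$.

In an early window, $\kappa\le\Lambda^{5p+0.1}tV/k$, so we may take $\Gamma:=k/G$. The set $T$ comes from a window that starts no earlier than $t/g^h\ge t/G$. By Lemma~\ref{lem:base}, $\Phi=O(G^2\lambda V)=O(G^3V)$. Also $|S^*|/m\le2G^{-5}$ and $\ln(G/t)=O(\Lambda)$. By Lemma~\ref{lem:refine}, the loss is $O(G^{-2}V+G^{-4}\Lambda V)=O(V/G^2)$. Since $J\le G$, the early losses sum to $O(V/G)$.

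In a late window, we may take $\Gamma:=8^{-p}k\Lambda^{0.8}$. By Lemma~\ref{lem:base}, $\Phi=O(V\Lambda^{0.2}\ln\Lambda)$. Here $|S^*|/m\le\Lambda^{-1/2}$ and $\ln(G/t)=O(\ln G)$, so the loss is $O(V\Lambda^{-0.3}\ln G)$. The late losses sum to $O(V\Lambda^{-0.3}\ln^4\Lambda)$.

Both sums are $o(\epsilon V)$, which proves part 2.\qed

\section{Proof of Lemma~\ref{lem:cover}}\label{ap:cover}
The \emph{$r$-core} of an optimal cluster consists of its points within distance $r/2$ of its center. It has diameter at most $r$. The points in no $r$-core are \emph{$r$-outliers}, and there are at most $V/(r/2)^p$ of them.

\begin{lemma}\label{lem:r0}
Let $M\ge6k$. Let $Y$ consist of the $\lceil8M/t\rceil$ points of $X\setminus P_1$ farthest from $P_1$, or of all of $X\setminus P_1$ if it has fewer points. W.o.p., $r_0(M)$ exists, $(r_0(M)/2)^p\le tV/M$, and $Y$ contains every point farther than $r_0(M)$ from $P_1$.
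\end{lemma}
\begin{proof}
Define $r$ by $(r/2)^p=tV/M$. There are at most $M/t$ $r$-outliers, so w.o.p.\ each of $P_1,P_2$ contains at most $M/2$ of them. The net $N_r(P_1)$ has at most one point in each core, so its size is at most $k+M/2\le M$.

A point of a core can be farther than $r$ from $P_1$ only if that core misses $P_1$. Scan each core in a fixed order, and count its points in $P_2$ until the first point in $P_1$ is met. These $k$ counts are independent. Each is stochastically dominated by the number of tails before the first head of a fair coin. Their sum therefore exceeds $3k$ with probability at most $\Pr[\Bin(4k,1/2)<k]=e^{-\Omega(k)}$. So w.o.p.\ at most $3k+M/2\le M$ points of $P_2$ are farther than $r$ from $P_1$, and $r_0(M)\le r$.

The last claim is trivial if $Y=X\setminus P_1$. Otherwise, given $P_1$, the mean of $|Y\cap P_2|$ is at least $2M$, so w.o.p.\ $|Y\cap P_2|>M$. Then some point of $Y$ is within $r_0(M)$ of $P_1$, and hence so is every point outside $Y$.
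\end{proof}

In every window, rule 1 of \Cover\ selects at most $|N_{\hat r}(P)|$ points. A point treated by this rule is within $2\hat r$ of its net point, and so within $4\hat r\le\tau$ of a selected point.

\paragraph{Late windows.} Apply Lemma~\ref{lem:r0} with $M=\lceil k\Lambda^{0.9}\rceil$. This gives the bound on $\tau$. Rule 2 selects all the remaining points of the window, and they belong to $Y$. Given $P_1$, each point of $Y$ falls in the window independently with probability at most $2t$. So w.o.p.\ there are $O(M)$ such points.

\paragraph{Early windows.} Apply Lemma~\ref{lem:r0} with $M=6k$, and write $r_0:=r_0(6k)$. Then $|Y|\le49k/t=e^{O(\Lambda)}$, and for $r\ge r_0$ all vertices of $H_r$ lie in $Y$.

There are at most $|Y|^2$ sets of the form $\{y\in Y:\rho(x,y)\le r\}$ with $x\in Y$, and they are determined by $P_1$. Any one of size more than $\Lambda^2/t$ misses $P_2$ with probability at most $e^{-\Lambda^2/4}$. So w.o.p.\ all such large sets meet $P_2$. A vertex of $H_r$ has no point of $P_2$ within distance $r$. Hence, for all $r\ge r_0$, the closed neighborhoods of $H_r$ have size at most $\Lambda^2/t$.

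Now condition on the stream up to time $t/2$. This fixes the graphs $H_r$, and only $O(|Y|^2+1)$ distinct graphs occur for $r\ge r_0$. The remaining times are independent and uniform in $[t/2,1)$. Thus w.o.p.\ Lemma~\ref{lem:predict} holds for all these graphs at once.

Define $r_1$ by $(r_1/2)^p=sV/(\eta k)$, so that $r_1\ge r_0$. We claim that w.o.p.
\begin{equation}\label{eq:cert}
|N_{r_1}(P)|+F(H_{r_1})\le(1+3\eta)k.
\end{equation}
There are at most $\eta k/s$ $r_1$-outliers. W.o.p.\ at most $\eta k$ of them lie in $P$, and by \eqref{eq:psi} they contribute at most $2\eta k$ to $F$. Next consider an $r_1$-core. If it meets $P$, it contains at most one net point and no vertex of $H_{r_1}$. If it misses $P$, it contains no net point, and its vertices form a clique, which contributes at most $1$ to $F$ by \eqref{eq:psi}. This proves \eqref{eq:cert}.

Since $1/L=o(\eta)$, Lemma~\ref{lem:predict} shows that $r_1$ satisfies \eqref{eq:test}. Hence $\hat r$ exists, $\hat r\le r_1$, and
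\[
\tau^p\le(6\Lambda^3)^p\,\frac{g}{\eta}\cdot\frac{tV}{k}\le\Lambda^{5p}\,\frac{tV}{k}.
\]
Rule 3 selects exactly the leaders of $H_{\hat r}$. By Lemma~\ref{lem:predict} and \eqref{eq:test}, the number of selected points is at most
\[
|N_{\hat r}(P)|+W(H_{\hat r})\le|N_{\hat r}(P)|+\widehat F(H_{\hat r})+O(k/L)\le(1+5\eta)k.
\]
Finally, by part 2 of that lemma, each vertex in the window is within $3\Lambda^3\hat r=\tau$ of a leader.\qed

\section{Proof of Lemma~\ref{lem:base}}\label{ap:base}
We first bound $R(P_1,T')$. At most $k/t$ points have $d(y,\OPT)>tV/k$, and w.o.p.\ at most $k$ of them lie in $P_1$. By the Chernoff bound, in units of $tV/k$, the risk of $\OPT$ on the rest of $P_1$ is w.o.p.\ at most $tV$. So some $2k$ points of $X$ have risk at most $tV$ on $P_1$. Replacing each of them by its nearest point of $P_1$ multiplies this risk by at most $2^p$. Hence $R(P_1,T')\le2^p\beta tV$.

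Call an optimal cluster $C$ \emph{large} if $|C|\ge64\lambda/t$. The other clusters contribute at most $64\kappa k\lambda/t$ to the sum in the lemma, so assume that a large cluster exists.

For a large cluster $C$ with center $c$, let $a:=R(C,\{c\})/|C|$ and $C^\circ:=\{y\in C:d(y,c)\le2a\}$. Then $|C^\circ|\ge|C|/2$. W.o.p., for every large cluster,
\begin{equation}\label{eq:core}
|C^\circ\cap P_1|\ge t|C|/16\qquad\text{and}\qquad|C^\circ\setminus P_1|\ge|C|/4\ge\lceil8\lambda/t\rceil .
\end{equation}

Condition on $P_1$ and $T'$. For $v\in T'$, list $X\setminus P_1$ by increasing distance from $v$. W.o.p.\ the first $\lceil8\lambda/t\rceil$ entries include $\lambda$ points of $P_2$. The probability that $\lambda$ points of $P_2$ precede all points of $P_3$ in the list is at most $2^{-\lambda}$. So w.o.p., for every $v$, a point is selected that is no farther from $v$ than entry number $\lceil8\lambda/t\rceil$.

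Fix a large cluster, and let $v\in T'$ be nearest to its center $c$. By \eqref{eq:core}, $\rho(v,T)\le\rho(v,c)+(2a)^{1/p}$. Every $y\in C^\circ\cap P_1$ satisfies $\rho(c,v)\le(2a)^{1/p}+\rho(y,T')$. Taking $p$th powers and averaging over these $y$, we get
\[
d(c,T)=O\big(a+d(c,v)\big)=O\Big(a+\frac{R(C\cap P_1,T')}{t|C|}\Big).
\]
Thus $R(C,T)=O\big(R(C,\{c\})+R(C\cap P_1,T')/t\big)$. The sum over all large clusters is $O(V)$.\qed

\section{Proof of Lemma~\ref{lem:refine}}\label{ap:refine}
\paragraph{The bound on the sample.} The marginal gain of a point $c$ is $\sum_{y\in B}f_{S,\{c\}}(y)$. It cannot increase as $S$ grows, and it is zero for $c\in S$. So for the final $S$, every point of the window has gain at most $\Psi(\emptyset)/m$. Since $f_{S,S^*}\le\sum_{c\in S^*}f_{S,\{c\}}$,
\begin{equation}\label{eq:sample}
\sum_{y\in B}f_{S,S^*}(y)\le|S^*|\,\Psi(\emptyset)/m .
\end{equation}
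Let $\kappa_i:=2^{-i}tV/\Gamma$ for $i\ge0$. Since $b\le\kappa_0$, we have $\E e^{\Psi(\emptyset)/\kappa_0}\le e^{2q\Phi/\kappa_0}$. Hence w.o.p.
\begin{equation}\label{eq:Psi}
\Psi(\emptyset)\le2q\Phi+\kappa_0\lambda .
\end{equation}

\paragraph{Rounding.} To pass from $B$ to $X$ with no dependence on $n$, we treat each scale of $b$ separately. Let $\zeta:=G^{-5}$ and $\ell:=\ln(G/t)$, and define
\[
X_i:=\{y:\kappa_i/2<b(y)\le\kappa_i\},\qquad E_i:=\OPT\cup\{x:d(x,\OPT)>\zeta^p\kappa_i\}.
\]
Points in no $X_i$ have $b(y)=0$ and contribute nothing. We have $|E_i|\le k+2^i\Gamma/(t\zeta^p)\le m2^i(G/t)^{O(1)}$. A set of size $N\ge m$ has at most $(eN/m)^m$ subsets of size at most $m$. So there are $e^{O(m(i+\ell))}$ pairs of such subsets of $E_i$.

Every point of $X$ is within distance $\zeta\kappa_i^{1/p}$ of $E_i$. Move each point of $S$ and of $S^*$ to its nearest point of $E_i$, and call the resulting sets $S_i$ and $S_i^*$. We can write
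\[
f_{S,S^*}(y)=\big(\min\{b(y),d(y,S)\}-\min\{b(y),d(y,S^*)\}\big)_+ .
\]
For $y\in X_i$, the map $r\mapsto\min\{b(y),r^p\}$ is $p\kappa_i^{1-1/p}$-Lipschitz. Therefore
\begin{equation}\label{eq:round}
|f_{S,S^*}(y)-f_{S_i,S_i^*}(y)|\le2p\zeta\kappa_i\le4p\zeta\,b(y)\qquad\text{for }y\in X_i .
\end{equation}

\paragraph{The union bound.} Fix a function $f:X_i\to[0,\kappa_i]$. Since $1-e^{-z}\ge z/2$ on $[0,1]$,
\[
\E\exp\Big(-\sum_{B\cap X_i}f/\kappa_i\Big)\le\exp\Big(-\frac q2\sum_{X_i}f/\kappa_i\Big).
\]
So $\frac q2\sum_{X_i}f\le\sum_{B\cap X_i}f+\kappa_ix$ with probability at least $1-e^{-x}$. Take $x$ to be a sufficiently large constant times $m(i+\ell)$. Since $m\ge\lambda$, w.o.p.\ this inequality holds for all $i\ge0$ and for the functions defined by all the pairs counted above.

Apply it to $f_{S_i,S_i^*}$, sum over $i$, and use \eqref{eq:round} on both sides. This gives
\[
\sum_Xf_{S,S^*}\le4p\zeta\Phi+\frac2q\Big(\sum_Bf_{S,S^*}+4p\zeta\Psi(\emptyset)+O(\kappa_0m\ell)\Big).
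\]
The lemma follows from \eqref{eq:sample}, \eqref{eq:Psi} and $\kappa_0/q=4V/\Gamma$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}
We may stop the algorithm from selecting once it has $\lfloor K\rfloor$ centers. It then always satisfies $|\Tout|\le K$, and still meets the risk bound with probability at least $1-\delta$.

Apart from $h=\lceil\ln\ln k\rceil$ and the notation of Section~\ref{sec:setting}, the symbols in this appendix are local. Let $N:=\lceil4\log_2k\rceil$. All measures have finite support in the positive integers. We write $[w]$ for the unit mass at $w$, $\|\mu\|$ for $\sum_w|\mu(w)|$, and $M(\mu)$ for $\sum_ww\mu(w)$. For a positive integer $a$, define
\[
\nu_a:=\sum_{i=0}^N(1+i^2)^{-2}\,[a(1+i^2)].
\]
Then $\|\nu_a\|\le2$ and $M(\nu_a)\le3a$.

\subsection{Hiding small groups}
Think of $\mu(w)$ as the expected number of groups with $w$ points. The next lemma shows that, in the presence of a few larger groups, many small groups can be removed with almost no effect on a sample.

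\begin{lemma}\label{lem:hide}
Let $t=1/(22Na)$, let $\mu$ be a nonnegative measure, and let $c\ge8M(\mu)/a$. There is a nonnegative measure $\mu'$ with $\|\mu'\|\le5c$ and
\[
\sum_{i\ge1}\Big|\sum_w(\mu+c\nu_a-\mu')(w)\Pr[\Bin(w,t)=i]\Big|\le(\|\mu\|+2c)\,2^{-N}.
\]
\end{lemma}
\begin{proof}
Let $\varphi_0,\dots,\varphi_N$ be the Lagrange basis for the nodes $x_i:=a(1+i^2)$. The product $\prod_{l\ne i}|l^2-i^2|$, over $0\le l\le N$, equals $(N!)^2$ for $i=0$. For $i\ge1$ it equals $(N-i)!\,(N+i)!/2\ge(N!)^2/2$. Also $\prod_{l\ge1}(1+l^{-2})=\sinh(\pi)/\pi<4$. Hence, for $0\le w\le a$,
\[
|\varphi_i(w)|\le|\varphi_i(0)|=\prod_{l\ne i}\frac{1+l^2}{|l^2-i^2|}\le\frac8{1+i^2}.
\]
Split $\mu=\mu_{\le a}+\mu_{>a}$ by the value of $w$. Define a signed measure on the nodes by
\[
\chi(x_i):=\sum_{w\le a}\mu(w)\,\frac w{x_i}\,\varphi_i(w).
\]
Then $|\chi|\le c\nu_a$ pointwise. So $\mu':=\mu_{>a}+c\nu_a+\chi$ is nonnegative, and $\|\mu'\|\le M(\mu)/a+4c\le5c$.

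Let $\xi:=\mu+c\nu_a-\mu'=\mu_{\le a}-\chi$. For $1\le r\le N$, the expression $\binom wr/w$ is a polynomial in $w$ of degree less than $N$. Interpolating it at the nodes gives $\sum_w\xi(w)\binom wr=0$. Therefore
\[
\sum_w\xi(w)\big((1+t(z-1))^w-1\big)=\sum_{r>N}t^r(z-1)^r\sum_w\xi(w)\binom wr .
\]
The quantity in the lemma is at most the sum of the absolute values of the coefficients of this polynomial in $z$. Since $\xi$ is supported on $w\le2aN^2$, this sum is at most
\[
\|\xi\|\sum_{r>N}\Big(\frac{4e\,t\,aN^2}{r}\Big)^r\le\|\xi\|\sum_{r>N}2^{-r}\le(\|\mu\|+2c)\,2^{-N}.\qedhere
\]
\end{proof}

\subsection{The input distributions}
Set $Q:=h^2N$, $k':=(1-h^{-1/2})k$ and
\[
J:=\Big\lfloor\frac{\ln(k/(\delta h^2))}{\ln Q}\Big\rfloor=(1-o(1))\frac{\Lambda}{\ln\ln k}.
\]
For $1\le j\le J$, let $a_j:=Q^{J-j}$, $w_j:=hNa_j$ and $t_j:=1/(22Na_j)$. Then $w_jt_j=h/22$ and $w_j\le Q^J/h\le k/(\delta h^3)$. For $j<\ell\le J$, let
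\[
c_{\ell,j}:=40^{\ell-j}\,\frac{kw_\ell}{a_j}=\frac{40k}{h}\Big(\frac{40}{Q}\Big)^{\ell-j-1}.
\]
The \emph{main family} consists of the measures
\[
\mu_\ell:=k'[w_\ell]+\sum_{i<\ell}c_{\ell,i}\,\nu_{a_i},\qquad 1\le\ell\le J.
\]
Each has mass $k'+O(k/h)$. For every $j$, we obtain the \emph{$j$th alternative family} as follows.
\begin{itemize}
\item Levels $\ell<j$ are unchanged.
\item At level $j$, add $m_j[1]$, where $m_j:=\delta h^2w_j\le k/h$.
\item At each level $\ell>j$, apply Lemma~\ref{lem:hide} with $a=a_j$, $c=c_{\ell,j}$ and $\mu=k'[w_\ell]+\sum_{j<i<\ell}c_{\ell,i}\nu_{a_i}$. Replace the part $\mu+c\nu_a$ of $\mu_\ell$ by $\mu'$.
\end{itemize}
The lemma applies because
\[
M(\mu)\le kw_\ell\Big(1+3\sum_{i=1}^{\ell-j-1}40^i\Big)\le kw_\ell\,40^{\ell-j}/8 .
\]
In the $j$th alternative, the levels above $j$ have total mass at most $5\sum_{\ell>j}\sum_{i\le j}c_{\ell,i}=O(k/h)$. So the total mass of the levels $\ell\ge j$ is at most
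\begin{equation}\label{eq:mass}
k'+O(k/h)\le k-k/(2\sqrt h).
\end{equation}

A family and a large number $D$ define a random subset of $\mathbb R$. For each level $\ell$ and size $w$, independently create a Poisson number of \emph{groups} of $w$ points. The mean is the mass that the measure of level $\ell$ gives to $w$. Each group has an anchor that is uniform in $[D^\ell,2D^\ell]$, and its points are the anchor plus independent uniform offsets in $[0,1]$. If the groups have $\Sigma\le n$ points in total, add $n-\Sigma$ uniform \emph{filler} points in $[0,1]$. If $\Sigma>n$, use $n$ filler points and no groups. Give all points independent uniform times.

It is convenient to use an \emph{idealized} stream, which has the groups and exactly $n$ filler points. We run the algorithm on it until time $t_J$, ignoring any arrivals after the $n$th. For fixed $\Sigma$, the total variation distance between $\Bin(n-\Sigma,t_J)$ and $\Bin(n,t_J)$ tends to $0$ as $n\to\infty$. So for all large $n$, and each of the $J+1$ families, the actual and idealized streams can be coupled so that, with probability at least $1-\delta/k$, they have the same groups and the same arrivals before $t_J$. The required size of $n$ does not depend on $D$.

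\subsection{Selections under an alternative}
Fix $j$ and consider the $j$th alternative. At level $j$, call the groups generated by the term $k'[w_j]$ \emph{regular}, and the singletons generated by $m_j[1]$ \emph{planted}. Such a group is \emph{missed} if its first point arrives before $t_j$ and is not selected.

By \eqref{eq:mass}, the levels $\ell\ge j$ have at most $k-1$ groups, except with probability $e^{-\Omega(k/h)}\le\delta/k$. In that case, one center for each of these groups and one for all the other points give $V\le n(3D^{j-1})^p$.

Choose $D$ so large that $\sqrt D>3(\alpha n)^{1/p}$ and that, for every $j$, the following holds with probability at least $1-\delta/k$: each planted point is farther than $D^{j-1/2}$ from all other points. This is possible because the law of the number of groups does not depend on $D$. On these two events, missing a planted point violates the risk bound. Hence, in the idealized stream,
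\[
\Pr[\text{some planted point is missed}]\le\delta':=\delta+3\delta/k .
\]

We now show that few regular groups are missed either. The first-arrival times of regular and of planted groups form independent Poisson processes, with intensities $k'w_j(1-u)^{w_j-1}\le kw_j$ and $m_j$. Condition on the merged sequence of these times. The types of the groups are then independent, and each group is planted with probability at least
\[
\theta:=\frac{m_j}{m_j+kw_j}\ge\frac{\delta h^2}{2k}.
\]
Moreover, the type of a group is independent of the joint outcome of the earlier types, the algorithm's coins, and the stream up to and including the group's first point.

Let $q_i$ be the probability that at least $i$ groups are missed and the first $i-1$ of them are regular. By this independence, the $i$th missed group is the first planted one to be missed with probability at least $\theta q_i$. These events are disjoint, and $q_i$ is nonincreasing. With $y:=\lceil k/h\rceil$ we get $\theta yq_y\le\delta'$. Therefore
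\[
\Pr[\text{at least $y$ groups are missed}]\le\delta'+q_y\le\delta'+\frac{2\delta'}{\delta h}=\delta+O(1/h).
\]
The number of regular groups that appear before $t_j$ is Poisson, with mean at least $k'(1-e^{-h/22})=(1-o(1))k$. We conclude that
\begin{equation}\label{eq:forced}
\Pr\big[\text{at least $(1-o(1))k$ points of level $j$ are selected before $t_j$}\big]\ge1-\delta-o(1),
\end{equation}
where the error terms are uniform in $j$.

\subsection{Selections under the main family}
For $i\ge1$, let $n_{\ell,i}$ be the number of groups of level $\ell$ that have exactly $i$ points before time $t_j$. These counts are independent Poisson variables. Given the counts, the idealized stream before $t_j$ has the same law under every family. So it suffices to compare the counts under the main family and under the $j$th alternative.

Poisson laws with means $x$ and $x'$ are at total variation distance at most $|x-x'|$. By Lemma~\ref{lem:hide}, the levels above $j$ therefore contribute $O(Jk2^{-N})=o(1)$.

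At level $j$, only $n_{j,1}$ changes. Its mean is at least $k'w_jt_j(1-t_j)^{w_j-1}\ge\sqrt k$, and it increases by $m_jt_j\le h^3$. By Pinsker's inequality, the distance between the two Poisson laws is also at most $|x-x'|/\sqrt x$. Here this is at most $h^3k^{-1/4}=o(1)$.

Thus \eqref{eq:forced} also holds for the idealized stream of the main family, for every $j$. In that single distribution, the expected number of points selected from each of the $J$ levels is at least $(1-\delta-o(1))k$. The algorithm never selects more than $K$ points, so
\[
K\ge(1-\delta-o(1))\,kJ=(1-\delta-o(1))\,\frac{k\ln(k/\delta)}{\ln\ln k}.
\]
This proves Theorem~\ref{thm:lower}.\qed

\end{document}
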